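\documentclass[prx,twocolumn,superscriptaddress]{revtex4}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal quantum anomaly detection from unknown mixed states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum anomaly detector receives $n$ systems in an unknown `normal' state $\rho$ of dimension $d$ and decides whether one further system is anomalous. We give a detector that uses $\mathrm{poly}(n)\log d$ gates and has exactly the prescribed false-alarm rate on every permutation-invariant input. Among detectors that respect this rate on all such inputs, and with the eigenbasis of $\rho$ unknown, it is exactly optimal for every $n$, $d$ and $\rho$, against all outliers at once. Here an outlier is any state whose weight relative to $\rho$ does not increase with the eigenvalue of $\rho$. The proof rests on a monotonicity theorem for Young diagrams that extends Sra's inequality for Schur polynomials. For uniformly random or orthogonal anomalies we prove more, up to an arbitrarily small shift in the false-alarm rate and uniformly in $d$ and $\rho$. For large $n$ the detector matches even those that know the spectrum of $\rho$, and its error curve is given by a free convolution. When small, the optimal miss probability is $V/d+\Gamma/n$, where $V$ is the dimension of the principal subspace and $\Gamma$ is the trace of $\rho^{-1}$ on it. The construction also optimally locates one outlier among copies of an unknown mixed state.
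\end{abstract}
\maketitle

\section{Introduction}

Anomaly detection learns from normal examples alone how to recognise data that do not belong with them. When the data are quantum states, each example is a physical system that has to be prepared and stored. It is then important to know how well anomalies can be detected from a given number of examples, and which measurement does it.

Liu and Rebentrost \cite{LR} approached this task through quantum versions of kernel principal component analysis (PCA) and the one-class support vector machine (SVM). For $M$ mixed training states of dimension $d$ their algorithms cost $\mathrm{poly}(M\log d)$, and they asked whether the dependence on $M$ can be reduced. Yuan, Minervini, Wilde and Liu \cite{QSPADE} recently replaced the kernel matrix by the average training state $\rho$. They apply a soft threshold to its eigenvalues, for instance by density matrix exponentiation \cite{LMR,Kimmel}, and calibrate the threshold on further samples. These works construct particular detectors and leave open what the best one can achieve.

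Exact optima are known for related tasks with pure states or qubits. These include locating anomalies among known \cite{Skot} or unknown \cite{Llorens} pure states, testing whether pure states are identical \cite{Buhrman}, and programmable discrimination of mixed qubits \cite{Sentis}. The pure-state arguments for unknown states use the fact that normal data lie in the symmetric subspace. Copies of a mixed state spread over many symmetry sectors, with weights set by the unknown spectrum. It is therefore not evident that one measurement can be best for all spectra.

In this paper we show that there is such a measurement. It measures the sum of the swaps between one test system and $n$ training systems, and converts the outcome into an exact $p$-value. Among detectors whose false-alarm guarantee holds on all permutation-invariant inputs, it is optimal for every $n$, $d$ and $\rho$ when the eigenbasis is unknown (Theorem~\ref{thm:ump}). This holds simultaneously for all anomalies that shift weight monotonically towards the rarer eigenvectors of $\rho$, including depolarisation, heating and leakage out of the support.

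For random or orthogonal anomalies and large $n$ we then remove the restriction on competing detectors, at the price of an arbitrarily small shift in the false-alarm rate. We find the optimal error curve for every spectrum (Theorem~\ref{thm:free}) and the number of training systems needed for a small miss probability (Theorem~\ref{thm:small}). This number has no dependence on $M$ beyond the spectrum of $\rho$.

Section~\ref{sec:setting} recalls the classical problem and states the quantum one. Section~\ref{sec:opt} gives the detector and proves its exact optimality. Section~\ref{sec:number} determines its performance, and Section~\ref{sec:disc} discusses what remains open. The asymptotic proofs are in the appendices.

\section{Anomaly detection with a guaranteed false-alarm rate}\label{sec:setting}

\subsection{Classical data}

The aim behind the one-class SVM is to find a region of small volume that holds a fraction $1-\alpha$ of the normal data \cite{Scholkopf}. The volume is proportional to the probability of missing a uniformly random anomaly. Kernel PCA flags data that lie along directions rarely seen in training \cite{Hoffmann}.

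Either method needs a threshold. Conformal prediction \cite{Vovk} sets it by ranking the score of the test point among the scores of all the points. With ties broken at random, the false-alarm rate is exactly $\alpha$ on all exchangeable data. This has been applied to the classical outputs of quantum models \cite{Park}. It does not apply directly to quantum data, because the observables that score each system against the others do not commute.

\subsection{Quantum data}

We are given $n$ training systems in the state $\rho^{\otimes n}$ and one test system, so there are $N=n+1$ systems in all. For a training set $\rho_1,\dots,\rho_M$, drawing the index at random gives $\rho=\sum_i\rho_i/M$, the uncentred covariance matrix used in \cite{QSPADE}. We write $p_1,\dots,p_d$ for the eigenvalues of $\rho$, $\ket{i}$ for its eigenvectors and $r$ for its rank.

A \textit{detector} is an operator $0\le T\le\one$ on the $N$ systems, representing an alarm. Its \textit{false-alarm probability} is $\tr(T\rho^{\otimes N})$. Its \textit{miss probability} for an anomaly $\sigma$ is $1-\tr[T(\rho^{\otimes n}\otimes\sigma)]$. Since the eigenbasis is unknown, both are always averaged over a Haar-random unitary $W$ applied to every system. We call this average a twirl. Our detector commutes with all $W^{\otimes N}$, so its optimality on average implies optimality in the worst basis.

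A detector is \textit{valid at level $\alpha$} if $\tr(T\omega)\le\alpha$ for every permutation-invariant state $\omega$. This is the guarantee of conformal prediction. It is met by every detector with $\tr(T\rho^{\otimes N})=\alpha$ for all $\rho$, because tensor powers span the permutation-invariant operators.

Let $E_x$ project onto the eigenspace of $\rho$ with eigenvalue $x$. We call $\sigma$ an \textit{outlier} for $\rho$ if
\begin{equation}
\tr(\sigma E_x)/\tr(\rho E_x)
\end{equation}
is non-increasing over the non-zero eigenvalues $x$. This says that a smaller eigenvalue is at least as strong evidence of an anomaly, which is the premise of PCA. Examples are
\begin{itemize}
\item $\one/d$, which also describes a Haar-random pure state;
\item any state orthogonal to $\rho$;
\item the heated state $\rho^\theta/\tr\rho^\theta$ for $0<\theta<1$;
\item the normalised part of $\rho$ below any eigenvalue threshold;
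\item mixtures of these with each other and with $\rho$.
\end{itemize}
If $\rho$ is proportional to a projector, every state is an outlier.

\section{The optimal detector}\label{sec:opt}

\subsection{Algorithm using resources logarithmic in $d$}

We use standard facts about Schur--Weyl duality and Young's orthogonal form \cite{OV,Harrow}. For a Young diagram $\mu$, let $f_\mu$ be the number of its standard tableaux. Let $s_\mu$ and $v_\mu$ be its Schur polynomial evaluated at $(p_1,\dots,p_d)$ and at $(1,\dots,1)$. Thus $s_\mu>0$ exactly when $\mu$ has at most $r$ rows. The \textit{content} of a box is its column index minus its row index. We write $\mu+a$ and $\mu-b$ for the diagrams obtained by adding a box of content $a$ and removing one of content $b$. The numbers
\begin{equation}
m^-_\mu(b)=\frac{f_{\mu-b}}{f_\mu},\qquad
m^+_\mu(a)=\frac{f_{\mu+a}}{(|\mu|+1)f_\mu}
\end{equation}
are probability distributions on the removable and addable contents.

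Let $\Pi_\nu$ project the $N$ systems onto the symmetry sector $\nu$. It commutes with the Jucys--Murphy operator
\begin{equation}
X_N=\sum_{k<N}\mathrm{SWAP}_{k,N},
\end{equation}
whose eigenvalues in this sector are the removable contents $c$ of $\nu$. On the joint eigenspace the training systems lie in the sector $\lambda=\nu-c$, and the projector $\Pi_{\nu,c}$ onto it has trace $f_\lambda v_\nu$. Every operator that commutes with all $W^{\otimes N}$ and all permutations of the training systems is a linear combination of the $\Pi_{\nu,c}$. (Jucys--Murphy measurements were recently used for pure-state identity testing \cite{Hung}.)

The \textit{content detector} measures $(\nu,c)$, draws $\xi$ uniformly from $[0,1]$, and raises an alarm if
\begin{equation}\label{eq:U}
U=\sum_{b<c}m^-_\nu(b)+\xi\,m^-_\nu(c)
\end{equation}
is at most $\alpha$. It has no parameter other than $\alpha$.

\begin{theorem}\label{thm:ump}
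Let $n\ge1$, $d\ge2$ and $0\le\alpha\le1$.

(i) On every permutation-invariant state, the content detector raises an alarm with probability exactly $\alpha$.

(ii) For every $\rho$ and every outlier $\sigma$ for $\rho$, no detector valid at level $\alpha$ has a smaller (basis-averaged) miss probability.

(iii) The detector can be implemented to error $\epsilon$ with $\mathcal O(n^2\log d)+\mathrm{poly}(n,\log(1/\epsilon))$ gates.
\end{theorem}

We first record the outcome distributions. For a normal test system and for $\sigma=\one/d$ they are, respectively,
\begin{align}
P(\nu,c)&=f_\nu s_\nu\,m^-_\nu(c),\label{eq:P}\\
Q(\nu,c)&=\frac{f_\lambda s_\lambda v_\nu}{d\,v_\lambda}
=f_\lambda s_\lambda\,m^+_\lambda(c)\Big(1+\frac cd\Big).\label{eq:Q}
\end{align}
These follow because the twirl of $\rho^{\otimes k}$ is $\sum_\mu s_\mu\Pi_\mu/v_\mu$. The last equality is the hook-content formula.

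Let $Q_i$ be the distribution for the test state $\ket i$, so that $P=\sum_ip_iQ_i$ and $dQ=\sum_iQ_i$. Each $\Pi_{\nu,c}$ is a combination of permutations with coefficients independent of $d$. We may therefore apply Eq.~\eqref{eq:Q} on the support of $\rho$, and again with one orthogonal vector adjoined. Subtracting shows that every state orthogonal to $\rho$ gives the same distribution $Q_\perp$, with
\begin{equation}\label{eq:Qperp}
Q_\perp=f_\lambda s_\lambda\,m^+_\lambda(c),\qquad
\sum_{i:\,p_i>0}Q_i=(r+c)Q_\perp .
\end{equation}
Finally, for the test state $\ket i$, a swap in $X_N$ has expectation $p_i$ and a product of two distinct swaps has expectation $p_i^2$. Hence under $Q_i$,
\begin{equation}\label{eq:mom}
\E\,c=np_i,\qquad \operatorname{Var}c=n(1-p_i^2).
\end{equation}
So $c/n$ estimates the eigenvalue of the test system, as in quantum PCA.

\subsection{Monotonicity in the content}

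Think of a normal test system as an eigenvector $\ket i$ drawn with probability $p_i$. For a real function $\varphi$ and $s_\nu>0$, the conditional mean of $\varphi(p_i)$ given the outcome is
\begin{equation}
\Phi_\nu(c)=\frac{\tr[\Pi_{\nu,c}\,(\rho^{\otimes n}\otimes\rho\,\varphi(\rho))]}{P(\nu,c)}.
\end{equation}

\begin{theorem}\label{thm:mono}
If $\varphi$ is non-decreasing on the non-zero eigenvalues of $\rho$ and $s_\nu>0$, then $\Phi_\nu(c)$ is non-decreasing in the removable content $c$.
\end{theorem}

For $\rho$ of full rank and $\varphi(x)=-1/x$, this says that $s_\lambda/v_\lambda$ does not decrease when a box of $\lambda$ moves to a higher row. That case is the inequality conjectured by Cuttler, Greene and Skandera \cite{CGS} and proved by Sra \cite{Sra} from a unitary integral. We prove the general statement by coupling random walks. The walk is a discrete analogue of the eigenvector moment flow of Bourgade and Yau \cite{BY}.

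\begin{proof}
Let $S$ swap systems $n$ and $N$. Consider a standard tableau in which $n$ and $N$ have contents $b$ and $a$. In Young's orthogonal form, $S$ keeps the corresponding basis vector with amplitude $1/(a-b)$. The remaining amplitude goes to the tableau with $n$ and $N$ exchanged. Let $\Pi_{\lambda,b}$ act on the first $n$ systems. For $\nu=\lambda+a$ we get
\begin{equation}\label{eq:young}
\tr[\Pi_{\lambda,b}\,S\,\Pi_{\nu,c}\,S]=v_\nu f_{\lambda-b}\,k_a(b,c),
\end{equation}
where $k_a(b,a)=(a-b)^{-2}$, $k_a(b,b)=1-(a-b)^{-2}$, and $k_a(b,c)=0$ otherwise. The trace vanishes if $\nu$ does not contain $\lambda$.

The twirl of $\rho^{\otimes n}\otimes\rho\,\varphi(\rho)$ is
\begin{equation}
\Omega=\sum_{\nu,c}\Phi_\nu(c)\frac{s_\nu}{v_\nu}\Pi_{\nu,c}.
\end{equation}
Sectors with $s_\nu=0$ do not contribute, since the operator lies between two multiples of $\rho^{\otimes N}$. Tracing out system $N$ gives $\tr[\Pi_{\lambda,b}S\Omega S]=f_{\lambda-b}s_\lambda\Phi_\lambda(b)$. With Eq.~\eqref{eq:young} this becomes
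\begin{equation}\label{eq:mart}
\Phi_\lambda(b)=\sum_a\frac{s_{\lambda+a}}{s_\lambda}\sum_ck_a(b,c)\,\Phi_{\lambda+a}(c).
\end{equation}

Pieri's rule gives $\sum_as_{\lambda+a}=s_\lambda$. Thus Eq.~\eqref{eq:mart} says that $\Phi$ is a martingale for the following Markov chain on diagrams with one marked removable box. A box $a$ is added with probability $s_{\lambda+a}/s_\lambda$, regardless of the mark. The mark then jumps from $b$ to the new box with probability $(a-b)^{-2}$. Summing Eq.~\eqref{eq:young} over $(\lambda,b)$ shows that the chain takes the distribution $P$ on $n$ boxes to the distribution $P$ on $n+1$ boxes.

Extend $\varphi$ to a bounded, non-decreasing Lipschitz function on $\mathbb R$. By Eq.~\eqref{eq:mom}, $\E_P|\Phi_\nu(c)-\varphi(c/n)|\to0$ as $n\to\infty$. The same holds for the chain started at a fixed $(\lambda,b)$ with $s_\lambda>0$, since this conditions on an event of positive probability. Writing $b_k$ for the mark when there are $k+1$ boxes, we obtain
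\begin{equation}\label{eq:limit}
\Phi_\lambda(b)=\lim_{k\to\infty}\E\,\varphi(b_k/k).
\end{equation}

Now place two marks $b<b'$ on $\lambda$. Let them share the added boxes. At each step draw one uniform variable, and let each mark jump if this variable is below its jump probability.
\begin{itemize}
\item If $a>b'$, the lower mark jumps only when the upper one does.
\item If $a<b$, the upper mark jumps only when the lower one does.
\item If $b<a<b'$, no jump can reverse their order.
\end{itemize}
Marks that meet stay together. Hence $b_k\le b'_k$ for all $k$, and Eq.~\eqref{eq:limit} gives $\Phi_\lambda(b)\le\Phi_\lambda(b')$.
\end{proof}

\subsection{Proof of optimality}

\begin{proof}[Proof of Theorem~\ref{thm:ump}]
(i) By Schur's lemma, a permutation-invariant state is maximally mixed on the symmetric-group factor of each sector. Given $\nu$, the content therefore has distribution $m^-_\nu$, and $U$ is uniform.

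(ii) Let $Q_\sigma$ be the outcome distribution for $\sigma$. We claim that for every $\nu$,
\begin{equation}\label{eq:mlr}
Q_\sigma(\nu,c)/m^-_\nu(c)\ \text{ is non-increasing in }c.
\end{equation}
Averaging $\sigma$ over the unitaries that commute with $\rho$ does not change $Q_\sigma$. It turns $\sigma$ into $\rho\,\varphi(\rho)$, with $\varphi$ non-increasing, plus a positive operator on the kernel of $\rho$. Theorem~\ref{thm:mono} gives the claim for the first part, which contributes nothing when $s_\nu=0$.

The second part contributes a multiple of $Q_\perp$. If $s_\nu>0$, then $r+c\ge1$, and Eq.~\eqref{eq:Qperp} gives $Q_\perp/P=\Phi_\nu(c)/(r+c)$ for the function $1/x$. This is a product of two non-negative non-increasing functions. If $s_\nu=0$, then $Q_\perp(\nu,c)$ vanishes unless the test box opens row $r+1$, in which case $c$ is the smallest removable content. This proves Eq.~\eqref{eq:mlr}.

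For a valid detector $T$, set $t(\nu,c)=\tr(T\Pi_{\nu,c})/\tr\Pi_{\nu,c}\in[0,1]$. The twirl of $\rho^{\otimes n}\otimes\sigma$ is a combination of the $\Pi_{\nu,c}$, so $T$ detects $\sigma$ with probability $\sum_{\nu,c}Q_\sigma(\nu,c)\,t(\nu,c)$. Validity on the state $\Pi_\nu/\tr\Pi_\nu$ requires
\begin{equation}
\sum_cm^-_\nu(c)\,t(\nu,c)\le\alpha
\end{equation}
for each $\nu$. By Eq.~\eqref{eq:mlr} and the Neyman--Pearson lemma, the best choice spends this budget on the smallest contents. That is the rule $U\le\alpha$.

(iii) It suffices to measure the sector $\lambda$ of the training systems and then the sector $\nu$ of all systems. Generalised phase estimation \cite{Harrow} does each with a constant number of Fourier transforms over the symmetric group \cite{Beals} and of controlled permutations. The former act on ancillas only. The latter take $\mathcal O(n^2)$ controlled swaps of the data registers. The hook formula then gives $U$ in polynomial time.
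\end{proof}

Equation~\eqref{eq:mlr} also shows that the miss probability of the content detector against an outlier is convex in $\alpha$.

\subsection{Unlabelled and sequential data}

Suppose now that one of $N$ systems is anomalous, at a uniformly random position, and that we must find it. The following extends the single-anomaly universal protocol of \cite{Llorens} from pure to mixed states.

\begin{corollary}
Let $T_k$ be the content detector at level $1/N$ with system $k$ as the test system. Then $T_1,\dots,T_N$ form a measurement. For every $\rho$ and every outlier $\sigma$ for $\rho$, it maximises the basis-averaged probability of locating $\sigma$ among $N-1$ copies of $\rho$.
\end{corollary}

\begin{proof}
The sum $\sum_kT_k$ is $N$ times the average of $T_N$ over permutations, which is $\one/N$ by Theorem~\ref{thm:ump}(i). Given any measurement $\{A_k\}$, let $T$ be the average of $\pi^\dagger A_{\pi(N)}\pi$ over permutations $\pi$. Then $T$ is valid at level $1/N$, and its detection probability is the success probability of $\{A_k\}$. Theorem~\ref{thm:ump}(ii) completes the proof.
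\end{proof}

Testing also does not use up the training data. The operators $X_2,X_3,\dots$ commute, and their values determine the successive diagrams. We can therefore test each system of a stream against all its predecessors, and each test has the same statistics as if the earlier tests had not been made.

\section{The number of training systems}\label{sec:number}

In this section the anomaly is uniformly random, so $\sigma=\one/d$. The miss probability is then the trace of the operator that accepts the test system, divided by $d$. This is the quantum form of the volume in Section~\ref{sec:setting}. We also allow $\sigma$ to be orthogonal to $\rho$. By Eqs.~\eqref{eq:Q} and \eqref{eq:Qperp} this amounts to setting $1/d=0$, and we denote it by $d=\infty$.

\subsection{Comparison with all detectors}

Let $\beta(\alpha)$ be the miss probability of the content detector. Let $\beta^*(\alpha)\le\beta(\alpha)$ be the least miss probability of any detector that knows the spectrum of $\rho$, and whose false-alarm probability need be at most $\alpha$ for that spectrum alone. Both probabilities are still averaged over the basis. Benchmarks of this kind appear in competitive distribution estimation \cite{OS}.

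Let $\gamma$ be the free convolution of $\sum_ip_i\delta_{\sqrt np_i}$ with the semicircle distribution on $[-2,2]$. Its Cauchy transform $g(\zeta)=\int\gamma(dx)/(\zeta-x)$ satisfies
\begin{equation}\label{eq:g}
g(\zeta)=\sum_i\frac{p_i}{\zeta-\sqrt n\,p_i-g(\zeta)}
\end{equation}
in the upper half-plane and extends continuously to the real line \cite{Biane97}. With $x_\alpha$ the $\alpha$-quantile of $\gamma$, define
\begin{equation}\label{eq:B}
B(\alpha)=\int_{x_\alpha}^\infty\frac{(1+\sqrt n\,x/d)_+}{|x-g(x)|^2}\,\gamma(dx).
\end{equation}

\begin{theorem}\label{thm:free}
For every $\delta>0$ there is $n_0$, depending on $\delta$ alone, such that for all $n\ge n_0$, all $d\le\infty$ and all $\rho$,
\begin{equation}
\beta(\alpha+\delta)\le\beta^*(\alpha)\qquad(0\le\alpha\le1-\delta).
\end{equation}
Moreover, for $\delta<\alpha<1-\delta$,
\begin{equation}
B(\alpha+\delta)\le\beta^*(\alpha)\le\beta(\alpha)\le B(\alpha-\delta).
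\end{equation}
\end{theorem}

Thus knowing the spectrum is asymptotically worth nothing, even when $n$ is far too small to estimate it. The bounds have no additive error in the miss probability, so they remain informative when it is of order $1/n$. The description of large Young diagrams by free probability is due to Biane \cite{Biane01}. The theorem also requires uniformity over all spectra and control of tests that use the fine structure of the diagram. See Appendix~\ref{app:proof} for the proof.

For example, let $\rho$ be maximally mixed on $r$ dimensions, let the anomaly be orthogonal, and let $n\to\infty$ with $\sqrt n/r\to s$. Then $\gamma$ tends to a semicircle centred at $s$, and both $\beta(\alpha)$ and $\beta^*(\alpha)$ tend to
\begin{equation}
\frac2\pi\int_0^\theta\frac{\sin^2\vartheta\,d\vartheta}{1+2s\cos\vartheta+s^2},
\end{equation}
where $\frac2\pi\int_0^\theta\sin^2\vartheta\,d\vartheta=1-\alpha$. As $\alpha\to0$ this tends to $\min\{1,1/s^2\}$. Detection at a vanishing false-alarm rate therefore sets in sharply at $n=r^2$.

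\subsection{Small miss probability}

Let $p(u)$ be the non-decreasing function on $(0,1)$ in which each eigenvalue $p_i$ occupies an interval of length $p_i$. Define
\begin{equation}
V(\alpha)=\int_\alpha^1\frac{du}{p(u)},\qquad
\Gamma(\alpha)=\int_\alpha^1\frac{du}{p(u)^2}.
\end{equation}
These are the dimension of the principal subspace of weight $1-\alpha$ and the trace of $\rho^{-1}$ on it, with the last eigenvector counted fractionally. Put
\begin{equation}
D(\alpha)=\frac{V(\alpha)}d+\frac{\Gamma(\alpha)}n.
\end{equation}

\begin{theorem}\label{thm:small}
For every $\delta>0$ there is $\epsilon_0>0$ such that for all $n$, all $d\le\infty$, all $\rho$ and $\delta<\alpha<1-\delta$,
\begin{align}
\beta^*(\alpha)&\ge\min\{\epsilon_0,\,D(\alpha+\delta)\},\\
\beta(\alpha)&\le D(\alpha-\delta)\quad\text{if }D(\alpha-\delta)\le\epsilon_0 .
\end{align}
\end{theorem}

The proof is also in Appendix~\ref{app:proof}. The term $V/d$ is the miss probability of PCA when $\rho$ is known, and $\Gamma/n$ is the price of learning. For orthogonal anomalies and a target miss probability $\epsilon<\epsilon_0$, the least sufficient number of training systems obeys
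\begin{equation}
\Gamma(\alpha+\delta)/\epsilon\ \le\ n\ \le\ \lceil\Gamma(\alpha-\delta)/\epsilon\rceil .
\end{equation}
Since $p(u)\ge u/r$, we always have $\Gamma(\alpha)\le r^2/\alpha$, and also $V(\alpha)\le r$. A flat spectrum has $\Gamma(\alpha)=(1-\alpha)r^2$.

\subsection{Detectors that measure the training data first}

These dimension-independent bounds require the training data to stay quantum. Similar separations are known for other tasks \cite{Li}, and here the proof is short.

\begin{proposition}
Let $T=\sum_xA_x\otimes T_x$, where $\{A_x\}$ is any joint measurement of the training systems and $0\le T_x\le\one$. Suppose the false-alarm probability is at most $\alpha$ for every state of rank at most $r$. Then for some such state, $T$ detects $\one/d$ with probability at most $\alpha(1+n/(dr))$.
\end{proposition}

\begin{proof}
Let $\rho$ be the marginal of a Haar-random pure state $\psi$ on $\mathbb C^d\otimes\mathbb C^r$, and let $X_N$ act on these larger systems. With $\Sigma=(\E\,\psi^{\otimes n})\otimes\one$, the formula for the symmetric projector gives
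\begin{equation}
\E\,\psi^{\otimes N}=\Sigma(\one+X_N)/(dr+n).
\end{equation}
The partial transpose of $X_N$ on the test system is positive and commutes with $\Sigma$. That of $T$ is also positive, so $\tr(T\Sigma X_N)\ge0$. Hence $\alpha\ge\tr(T\Sigma)/(dr+n)$, while the mean detection probability is $\tr(T\Sigma)/(dr)$.
\end{proof}

At fixed small error rates and $d\gg r$, any method that first reduces the training data to a classical record thus needs $\Omega(dr)$ systems. The content detector needs $\mathcal O(r^2)$.

\section{Discussion}\label{sec:disc}

We have found one efficient measurement that is exactly optimal among valid detectors, for every unknown mixed state and every outlier. For random or orthogonal anomalies it is asymptotically optimal among all detectors that do not know the eigenbasis. This also bears on the dependence on $M$ raised in \cite{LR}. When the training set is accessed by random draws, $M$ enters only through the $\log M$ bits of each index and through the spectrum of $\rho$, and no kernel matrix is needed.

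Several questions remain. Our constants $n_0$ and $\epsilon_0$ come from compactness and are not explicit. Our lower bounds do not cover stronger access to the data, such as preparation circuits or labelled copies of each training state. Finally, with several copies of the test state the outcomes are only partially ordered, and it is unclear which anomalies then share a best detector.

\appendix

\section{Two bounds on the likelihood ratio}\label{app:lr}

The twirled states for the two hypotheses are combinations of the $\Pi_{\nu,c}$. So $\beta^*$ is the optimum of the classical test of $P$ against $Q$. Let $L=Q/P$, with $L=\infty$ where $P=0$. Let $\bar p$ be $\Phi_\nu(c)$ for $\varphi(x)=x$.

\begin{lemma}\label{lem:cs}
If $P(\nu,c)>0$ and $y\ge\max\{c/n,\bar p\}$, then
\begin{equation}\label{eq:Lbound}
L(\nu,c)\ge\frac{1+ny/d}{1+ny^2}.
\end{equation}
\end{lemma}

\begin{proof}
Adjoin a new orthogonal vector $\ket0$. The operators $J_{ij}=\sum_{k\le N}(\ket i\bra j)_k$ commute with $\Pi=\Pi_{\nu,c}$. Let $\Psi_i$ be a fixed purification of $\rho^{\otimes n}$ tensored with the test state $\ket i$. The training systems have no component along $\ket0$. For $i,j\ge1$ this gives $J_{i0}\Psi_0=\Psi_i$ and
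\begin{equation}
J_{j0}J_{0i}\Psi_i=[J_{j0},J_{0i}]\Psi_i=J_{ji}\Psi_i .
\end{equation}
The vector $\chi=\sum_{i\ge1}p_iJ_{0i}\Psi_i$ therefore has $\bra\chi\Pi\ket{\Psi_0}=P$ and
\begin{align}
\bra\chi\Pi\ket\chi&=\sum_{i,j}p_ip_j\bra{\Psi_j}\Pi J_{ji}\ket{\Psi_i}\nonumber\\
&=P+\tr[\Pi\rho_NX_N\rho^{\otimes N}]=P(1+c\bar p).
\end{align}
Here $\rho_N$ is $\rho$ acting on the test system. The two terms come from $k=N$ and $k<N$ in $J_{ji}$, and we used $[X_N,\rho^{\otimes N}]=0$. Cauchy--Schwarz gives $P\le(1+c\bar p)Q_\perp$, and so
\begin{equation}\label{eq:cs1}
(1+c/d)P\le(1+c\bar p)Q.
\end{equation}
Also $P^2\le(\sum_ip_i^2Q_i)(\sum_iQ_i)$ gives $P/d\le\bar pQ$, which is trivial for $d=\infty$. Adding $ny-c$ times this to Eq.~\eqref{eq:cs1} gives $(1+ny/d)P\le(1+ny\bar p)Q$.
\end{proof}

Under $P$, label the test eigenvector by a uniform $u\in(0,1)$, so that its eigenvalue is $p(u)$. By Eq.~\eqref{eq:mom} and Jensen's inequality, both $c-np(u)$ and $c-n\bar p$ have mean square at most $n$. So for any $K>0$, with probability at least $1-2/K^2$, Eq.~\eqref{eq:Lbound} holds for all
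\begin{equation}\label{eq:good}
y\ge p(u)+2K/\sqrt n .
\end{equation}
A test with false-alarm probability at most $\alpha$ accepts a part of this event with $u\le\alpha'$ that has probability at least $\alpha'-\alpha-2/K^2$. Hence
\begin{equation}\label{eq:crude}
\beta^*(\alpha)\ge\frac{\alpha'-\alpha-2/K^2}{1+(\sqrt n\,p(\alpha')+2K)^2}.
\end{equation}

The second bound compares consecutive sample sizes.

\begin{lemma}\label{lem:levels}
If $s_\mu>0$, $b$ is removable from $\mu$ and $a>b$ is addable, then $L(\mu+a,a)\le L(\mu,b)$.
\end{lemma}

\begin{proof}
By Eqs.~\eqref{eq:P} and \eqref{eq:Q}, $dL(\nu,c)=(s_\lambda/v_\lambda)/(s_\nu/v_\nu)$. Let $\rho$ have full rank. The Harish-Chandra--Itzykson--Zuber formula \cite[Prop.~3]{Sra} says that $s_\mu/v_\mu$ is a constant, independent of $\mu$, times
\begin{equation}
\mathcal I(x)=\int\exp\tr[W(\log\rho)W^\dagger\operatorname{diag}x]\,dW
\end{equation}
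at $x_i=\mu_i+d-i$. This function is symmetric, and log-convex by H\"older's inequality. The rows $i$ of $a$ and $j$ of $b$ satisfy $i\le j$, so $x+(e_i-e_j)/2$ majorises $x$. Thus
\begin{equation}
\mathcal I(x+e_i)\,\mathcal I(x-e_j)\ge\mathcal I\big(x+\tfrac{e_i-e_j}2\big)^2\ge\mathcal I(x)^2,
\end{equation}
which is the claim. Singular $\rho$ follows by continuity. The case $d=\infty$ follows by padding $\rho$ with zeros and taking the limit.
\end{proof}

\section{Concentration and the free convolution}\label{app:conc}

For a scale $t\ge\sqrt n$ and non-real $\zeta$, define
\begin{equation}
G_\mu(\zeta)=\sum_b\frac{m^-_\mu(b)}{\zeta-b/t}.
\end{equation}
Kerov's formulas \cite{Kerov} state that $m_\mu^+$ has mean $0$ and variance $|\mu|$, and that
\begin{equation}\label{eq:kerov}
\sum_a\frac{m^+_\mu(a)}{\zeta-a/t}
=\frac{\prod_b(\zeta-b/t)}{\prod_a(\zeta-a/t)}
=\frac1{\zeta-|\mu|G_\mu/t^2}.
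\end{equation}
Adding a box $a$ divides the middle expression by $1-(t\zeta-a)^{-2}$. Hence
\begin{equation}\label{eq:step}
(|\mu|+1)G_{\mu+a}-|\mu|G_\mu=\frac{\zeta-|\mu|G_\mu/t^2}{(\zeta-a/t)^2}.
\end{equation}
So for $n/2\le|\mu|\le2n$, one box changes $G_\mu(\zeta)$ by $\mathcal O(1/n)$. In this appendix constants may depend on $\zeta$, but never on $\rho$, $d$ or $t$. The training diagram $\lambda$ has distribution $f_\lambda s_\lambda$ whatever the test state is.

\begin{lemma}\label{lem:conc}
We have $\E|G_\lambda-\E G_\lambda|^4=\mathcal O(n^{-2})$. Moreover, fix $\eta>0$, an integer $j$ and a continuous function $\varphi$ of compact support. With probability $1-\mathcal O(n^{-2})$, every $\mu$ obtained from $\lambda$ by adding at most $j$ boxes has no content below $-4\sqrt n$ and satisfies
\begin{equation}
\Big|\sum_bm^-_\mu(b)\varphi(b/t)-\E_P\,\varphi(c/t)\Big|\le\eta .
\end{equation}
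\end{lemma}

\begin{proof}
We use the quantum Efron--Stein argument \cite{DePalma}. Let $Y$ be a real function of diagrams with $\E Y(\lambda)=0$. Let $\lambda'$ be the diagram of the first $n-1$ systems, which can be measured jointly with $\lambda$. For a purification $\psi$ of $\rho$ we have $\one-\psi^{\otimes n}\le\sum_k(\one-\psi_k)$. Take the expectation of this inequality in the vector $Y(\lambda)\ket\psi^{\otimes n}$. In the $k$th term we may subtract from $Y(\lambda)$ any observable that does not act on system $k$. By symmetry,
\begin{equation}
\operatorname{Var}Y(\lambda)\le n\,\E|Y(\lambda)-Y(\lambda')|^2 .
\end{equation}
If $|Y(\lambda)-Y(\lambda')|\le\Delta$ always, then $\E Y^2\le n\Delta^2$. The same inequality applied to $Y^2-\E Y^2$ gives
\begin{equation}
\E Y^4\le n^2\Delta^4+n\Delta^2\,\E(2|Y|+\Delta)^2\le11n^2\Delta^4 .
\end{equation}
For the real and imaginary parts of $G_\lambda-\E G_\lambda$ we can take $\Delta=\mathcal O(1/n)$. This proves the first claim.

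The function $\varphi$ is a uniform limit of finite combinations of functions $(\zeta-x)^{-1}$. Also $\E_P(\zeta-c/t)^{-1}=\E_PG_\nu=\E G_\lambda+\mathcal O(1/n)$. The estimate for $\varphi$ now follows from Markov's inequality and Eq.~\eqref{eq:step}.

Finally, the number of rows of $\lambda$ is distributed as the length of the longest strictly decreasing subsequence of $n$ independent letters drawn from $(p_i)$ \cite{OW}. It is at least $k$ with probability at most $\binom nk/k!\le(e^2n/k^2)^k$. Take $k=\lceil3\sqrt n\rceil$.
\end{proof}

\begin{lemma}\label{lem:free}
For $t=\sqrt n$ and $\operatorname{Im}\zeta\ge2$, we have $\E G_\lambda(\zeta)=g(\zeta)+\mathcal O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Put $\bar G=\E G_\lambda$ and $R_k=(\zeta-X_k/\sqrt n)^{-1}$. Let $\langle\cdot\rangle$ denote expectation in $\rho^{\otimes n}\otimes\ket i\bra i$. The relation $X_N=SX_nS+S$ gives $SR_N=R_nS+R_nR_N/\sqrt n$. By symmetry of the training systems,
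\begin{align}
\zeta\langle R_N\rangle&=1+\sqrt n\langle SR_N\rangle\nonumber\\
&=1+\sqrt n\langle R_nS\rangle+\langle R_nR_N\rangle .
\end{align}
The identity $\tr[(A\otimes A')S]=\tr(AA')$ gives $\langle R_nS\rangle=p_i\langle SR_nS\rangle$, and $\|SR_nS-R_N\|=\mathcal O(n^{-1/2})$.

In the last term we may average $R_n$ over permutations of the training systems, which commute with $R_N$. This replaces $R_n$ by the observable $G_\lambda$. By Lemma~\ref{lem:conc} the term equals $\bar G\langle R_N\rangle+\mathcal O(n^{-1/2})$. Therefore
\begin{equation}
(\zeta-\sqrt n\,p_i-\bar G)\langle R_N\rangle=1+\mathcal O(p_i+n^{-1/2}).
\end{equation}
The bracket has imaginary part at least $2$, and $|\bar G|\le1/2$, so its modulus is at least a constant times $1+\sqrt np_i$. Divide by it and average over $i$ with weights $p_i$. This shows that $\bar G$ satisfies Eq.~\eqref{eq:g} up to $\mathcal O(n^{-1/2})$. The right side of Eq.~\eqref{eq:g} is a $\frac14$-Lipschitz function of $g$ in the lower half-plane, and the claim follows.
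\end{proof}

We need three facts about $\gamma$. First, free addition of a variable of norm $2$ moves quantiles by at most $2$, so
\begin{equation}\label{eq:quant}
|x_u-\sqrt n\,p(u)|\le2,
\end{equation}
where both quantile functions are taken left-continuous. Second, $|g|\le1$ and $\gamma$ has density $-\operatorname{Im}g/\pi$ \cite{Biane97}. Third, let $w(x)=x-g(x)$. Then $\operatorname{Re}w$ is increasing on $\mathbb R$, and $\operatorname{Im}w$ is the least $y\ge0$ with
\begin{equation}
\sum_{i:\,p_i>0}\frac{p_i}{(\operatorname{Re}w-\sqrt np_i)^2+y^2}\le1,
\end{equation}
again by \cite{Biane97}.

If $w(x)=0$, the third fact gives $\operatorname{Im}w=0$ to the left of $x$, so $\gamma$ has no mass there. Thus $w\ne0$ on $[x_\alpha,\infty)$ for $\alpha>0$. By the Nevanlinna representation, $1/w$ is the Cauchy transform of a probability measure $q$ of mean $0$ and variance $1$. Stieltjes inversion gives $q=\gamma/|w|^2$ on $[x_\alpha,\infty)$, so
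\begin{equation}\label{eq:Bq}
B(\alpha)=\int_{x_\alpha}^\infty(1+\sqrt n\,x/d)_+\,q(dx).
\end{equation}

\section{Proofs of Theorems~\ref{thm:free} and~\ref{thm:small}}\label{app:proof}

The functions $\beta,\beta^*,B,D$ are non-increasing. The function $\beta$ is convex, and remains so when extended by zero to $\alpha>1$. Fix $0<\alpha_1<\alpha_2<1$ and consider any sequence of instances $(n,d,\rho)$ with $n\to\infty$. We show in two regimes that eventually
\begin{equation}\label{eq:compare}
\mathcal F(\alpha_2)\le\mathcal F'(\alpha_1)
\end{equation}
for all $\mathcal F,\mathcal F'\in\{\beta,\beta^*,B\}$. In the second regime $D$ may be included as well. It suffices to prove this along a subsequence of any given sequence, so we pass to subsequences freely.

\subsection{Unresolved eigenvalues}

Suppose that $\sqrt n\,p(\alpha_0)$ is bounded for some $\alpha_0>\alpha_2$. Since $p(\alpha_0)\ge\alpha_0/d$, we may assume that $\sqrt n/d\to\kappa<\infty$. We may also assume the following.
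\begin{itemize}
\item The distribution functions of $\gamma$ converge to a function $F$. It is continuous because the densities are bounded. By Eq.~\eqref{eq:quant}, $F(-\infty)=0$ and $F(\infty)\ge\alpha_0$.
\item The measures $q$ converge weakly to $q_\infty$.
\item The functions $\beta$ converge on $(0,\infty)$ to a convex function $\beta_\infty$.
\end{itemize}
Put $H(x)=\int_{(x,\infty)}(1+\kappa y)_+\,q_\infty(dy)$. Let $\mu$ be obtained from $\lambda$ by adding a bounded number of boxes. Lemmas~\ref{lem:conc} and~\ref{lem:free} and Eq.~\eqref{eq:kerov} give, for all but countably many $x$,
\begin{equation}\label{eq:FH}
\begin{aligned}
\sum_{b\le x\sqrt n}m^-_\mu(b)&\to F(x),\\
\sum_{a>x\sqrt n}m^+_\mu(a)(1+a/d)&\to H(x)
\end{aligned}
\end{equation}
in probability. The linear weight passes to the limit because the scaled second moments are bounded. Below, $x$ ranges over these points.

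\textit{The content detector and $B$.} Fix $\eta>0$. With $Q$-probability tending to one, $c\le x\sqrt n$ implies $U\le F(x)+\eta$, and $c>x\sqrt n$ implies $U>F(x)-\eta$. Also $Q(c>x\sqrt n)\to H(x)$. Hence
\begin{equation}\label{eq:Hbeta}
H(x)\ge\beta_\infty(F(x)+\eta),
\end{equation}
and $H(x)=\beta_\infty(F(x))$ whenever $F(x)>0$. For $0<\alpha<\alpha_0$, the quantile $x_\alpha$ eventually lies between any $x,x'$ with $F(x)<\alpha<F(x')$. So Eq.~\eqref{eq:Bq} gives $B(\alpha)\to\beta_\infty(\alpha)$.

\textit{Arbitrary detectors.} Write $P_k,Q_k$ for the distributions with $k$ training systems. For $\tau>0$, the least value of $\tau$ times the false-alarm probability plus the miss probability is
\begin{equation}
\mathcal R_k=\tau P_k(L>\tau)+Q_k(L\le\tau).
\end{equation}
It is non-increasing in $k$, since training systems can be discarded. For any fixed $j$, regrouping $\mathcal R_n+\dots+\mathcal R_{n+j}$ gives
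\begin{equation}\label{eq:regroup}
(j+1)\mathcal R_n\ge\sum_{k=n+1}^{n+j}\big[\tau P_{k-1}(L>\tau)+Q_k(L\le\tau)\big].
\end{equation}
By Eqs.~\eqref{eq:P} and \eqref{eq:Q}, both terms in the bracket are averages over a diagram $\mu$ of $k$ boxes with distribution $f_\mu s_\mu$. In the first a box is removed, and in the second a box is added. Let $b_\mu$ be the least removable content with $L(\mu,b_\mu)\le\tau$, or $+\infty$ if there is none. By Lemma~\ref{lem:levels} the bracket is at least
\begin{equation}\label{eq:bracket}
\E\Big[\tau\sum_{b<b_\mu}m^-_\mu(b)+\sum_{a>b_\mu}m^+_\mu(a)(1+a/d)\Big].
\end{equation}

Both sums are monotone in $b_\mu$. Apply Eq.~\eqref{eq:FH} on a finite grid of points $x$ such that $F$ is below $\eta$ at the first, increases by less than $\eta$ between neighbours, and $H$ is below $\eta$ at the last. Letting $\eta\to0$ shows that the lower limit of Eq.~\eqref{eq:bracket} is at least $\inf_x[\tau F(x)+H(x)]$. Now use Eq.~\eqref{eq:Hbeta} and let $j\to\infty$ in Eq.~\eqref{eq:regroup}:
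\begin{equation}
\liminf\mathcal R_n\ge\inf_{\alpha'>0}[\tau\alpha'+\beta_\infty(\alpha')].
\end{equation}
If $\beta_\infty(\alpha)>0$, choose $-\tau<0$ to be a subgradient of $\beta_\infty$ at $\alpha$. Since $\tau\alpha+\beta^*(\alpha)\ge\mathcal R_n$ and $\beta^*\le\beta$, we get $\beta^*(\alpha)\to\beta_\infty(\alpha)$. This also holds trivially if $\beta_\infty(\alpha)=0$.

All three functions thus converge to $\beta_\infty$ on $(0,\alpha_0)$. By Eq.~\eqref{eq:crude} with $\alpha'=\alpha_0$ and large $K$, we have $\beta_\infty(\alpha_1)>0$. Convexity and $\beta_\infty(1)=0$ then give $\beta_\infty(\alpha_2)<\beta_\infty(\alpha_1)$, which proves Eq.~\eqref{eq:compare}.

\subsection{Resolved eigenvalues}

Suppose instead that $\sqrt n\,p(\alpha_1)\to\infty$. Write $\Lambda(p)=1/(np^2)+1/(dp)$, so that $D(\alpha)=\int_\alpha^1\Lambda(p(u))\,du$. Fix $\alpha_0\in(\alpha_1,\alpha_2)$ and set
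\begin{equation}
t=np(\alpha_0),\qquad Z=\Lambda(p(\alpha_0))\ge1/n .
\end{equation}
By Helly's selection theorem we may assume that $p(u)/p(\alpha_0)\to y(u)\in[0,\infty]$ for all $u$. We may also assume that
\begin{equation}
\Lambda(xp(\alpha_0))/Z\to h(x)=(1-\theta)/x^2+\theta/x
\end{equation}
for some $\theta\in[0,1]$. Put $I(\alpha)=\int_\alpha^1h(y(u))\,du$. Dominated convergence gives $D(\alpha)/Z\to I(\alpha)$ for $\alpha\ge\alpha_0$. For $\alpha<\alpha_0$ we have $D(\alpha)\ge D(\alpha_0)+(\alpha_0-\alpha)Z$.

\textit{Lower bounds.} Equation~\eqref{eq:quant} and $|g|\le1$ give $B=(1+o(1))D$ on $[\alpha_1,1)$. Next take $K\to\infty$ with $K=o(\sqrt n\,p(\alpha_1))$ in Eq.~\eqref{eq:good}. With $P$-probability $1-o(1)$,
\begin{equation}
L\ge(1-o(1))\,\Lambda\big(\max\{p(u),p(\alpha_1)\}\big),
\end{equation}
where the error is uniform in $u$. The right side is non-increasing in $u$, so $\beta^*(\alpha_1)\ge(1-o(1))D(\alpha_1+o(1))$. Each of the four functions therefore satisfies
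\begin{equation}
\liminf\mathcal F'(\alpha_1)/Z\ge I(\alpha_2)+\alpha_0-\alpha_1 .
\end{equation}
To obtain Eq.~\eqref{eq:compare} it remains to show that
\begin{equation}\label{eq:goal}
\limsup\beta(\alpha_2)/Z\le I(\alpha_2).
\end{equation}

\textit{Upper bound.} By Eq.~\eqref{eq:mom}, under $P$ the variable $c/t$ converges in distribution to $y(u)$ on the extended real line. Let $x\in(0,\infty)$ not be an atom of this limit, and let $\alpha_x$ be the measure of $\{u:y(u)<x\}$. Fix $\eta>0$. If $c\le xt$ and $U>\alpha_x+\eta$, then $\sum_{b\le xt}m^-_\nu(b)>\alpha_x+\eta$. Apply Lemma~\ref{lem:conc} to a function $\varphi$ with values in $[0,1]$ that equals $1$ on $[-4,x]$ and vanishes just beyond. It shows that this event has $Q$-probability $\mathcal O(n^{-2})=o(Z)$. Thus
\begin{equation}
\beta(\alpha_x+\eta)\le Q(c>xt)+o(Z).
\end{equation}
By Eq.~\eqref{eq:Q},
\begin{equation}
Q(c>xt)=\E\sum_{a>xt}\frac{a^2m^+_\lambda(a)}n\,\Lambda(a/n).
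\end{equation}
Consider the probability measure with mass $a^2m^+_\lambda(a)/n$ at $a/t$. By Eq.~\eqref{eq:kerov} its Cauchy transform is $G_\lambda/(1-nG_\lambda/(t^2\zeta))$. Since $n/t^2\to0$, the mean of this measure has the same vague limit on $\mathbb R$ as the distribution of $c/t$ under $P$. The convergence to $h$ is uniform on $[x,\infty)$, and $h$ vanishes at infinity. Hence $Q(c>xt)/Z\to I(\alpha_x)$, and
\begin{equation}\label{eq:ax}
\limsup\beta(\alpha_x+\eta)/Z\le I(\alpha_x).
\end{equation}

Now fix $\alpha\in(\alpha_0,\alpha_2)$ and take $\eta=\alpha_2-\alpha$. If $y(\alpha)=\infty$, then $\alpha_x\le\alpha$ for every $x$, and $I(\alpha_x)\le h(x)\to0$ as $x\to\infty$. Otherwise $1\le y(\alpha)<\infty$, and we choose non-atoms $x<y(\alpha)<x'$, so that $\alpha_x\le\alpha\le\alpha_{x'}$. On this interval the slope of $I$ varies by at most $h(x)-h(x')$. Convexity of $\beta$ and Eq.~\eqref{eq:ax} at both ends give
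\begin{equation}
\limsup\beta(\alpha_2)/Z\le I(\alpha)+h(x)-h(x').
\end{equation}
Let $x,x'\to y(\alpha)$. In both cases the upper limit is at most $I(\alpha)$. Letting $\alpha\uparrow\alpha_2$ proves Eq.~\eqref{eq:goal}.

\subsection{Uniformity}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For fixed $\alpha_1<\alpha_2$ in $(0,1)$, we claim that Eq.~\eqref{eq:compare} holds for $\beta,\beta^*,B$ in all instances with $n$ large enough. Otherwise take a sequence of counterexamples, and let $\alpha_*$ be the midpoint of $\alpha_1$ and $\alpha_2$. Along a subsequence, $\sqrt n\,p(\alpha_*)$ is bounded or tends to infinity. In the first case apply the first regime to $\alpha_1$ and a point of $(\alpha_1,\alpha_*)$. In the second apply the second regime to $\alpha_*$ and $\alpha_2$. Either gives a contradiction, since the functions are non-increasing.

Now fix a finite grid in $(0,1)$ of mesh at most $\delta/8$, and choose $n_0$ that works for all pairs of grid points. Every interval of length $\delta/2$ in $[0,1]$ contains two grid points. The theorem follows by monotonicity.
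\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By the second regime there is a constant $C(\delta)$ with the following property. For all grid points $\alpha_1<\alpha_2$, Eq.~\eqref{eq:compare} holds for all four functions whenever $\sqrt n\,p(\alpha_1)\ge C(\delta)$.

If $D(\alpha-\delta)\le\epsilon_0$, then $np(\alpha-\delta/2)^2\ge\delta/(2\epsilon_0)$. For small $\epsilon_0$, two grid points in $[\alpha-\delta/2,\alpha]$ then give $\beta(\alpha)\le D(\alpha-\delta)$.

If $\beta^*(\alpha)\le\epsilon_0$, use Eq.~\eqref{eq:crude} with $\alpha'=\alpha+\delta/2$ and $K^2=8/\delta$. For small $\epsilon_0$ it forces $\sqrt n\,p(\alpha+\delta/2)\ge C(\delta)$. Two grid points in $[\alpha+\delta/2,\alpha+\delta]$ then give $D(\alpha+\delta)\le\beta^*(\alpha)$.
\end{proof}

\end{document}
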